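# Estimability of Sparse Hierarchical Models: The Run Size of Random Factorial Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $p$ factors with $q$ levels each, and draw runs independently and uniformly from the complete factorial. We ask when every strongly hierarchical model with at most $k=q^t$ parameters, and with interactions of any order, becomes estimable. A necessary condition is that no $t$-factor table has an empty cell.

We prove that, with probability at least $1-p^{-1/300}$, all these models become estimable at exactly the run that fills the last empty cell. This holds if $q$ is a prime power and $p\ge k^{Cq}$, or if $q\ge t$ and $p\ge k^{C}$, where $C$ is a large absolute constant. For a fixed prime power $q$, a fixed $\epsilon>0$ and $p\ge k^{\epsilon}$, the required number of runs has order $k\log k\log p$ as $p\to\infty$.

For every $q$, we also show that $Ck\log_qk\,(\log p+\log^2k)$ runs bound the smallest eigenvalue of all these models away from zero, with high probability. This order is optimal for random designs when $\log p\ge\log^2k$.

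# Chapter 1. Introduction

## 1.1 Introduction

A factorial study with many factors has far fewer runs than effects. It can be analyzed only if most effects are absent. It is customary to add the strong hierarchy rule, under which an interaction brings all its lower-order terms into the model.

Nabipoor Sanjebad [17], extending Bien, Taylor and Tibshirani [2], studies penalized fits of this kind for factors with more than two levels. His motivating data set has 26797 three-level factors and 3500 observations. His estimates of the degrees of freedom reduce, as the penalty vanishes, to the rank of the selected model matrix. That rank counts the parameters only if the selected model is estimable. Since the model is chosen after the data are seen, one wants all small hierarchical models to be estimable at once. Then any two sufficiently small models can also be told apart from noiseless responses.

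How many runs does this take? An empty cell in a marginal table is an evident obstacle. There are many others, because the columns of different interactions can be linearly dependent in complicated ways. We show that for a uniformly random design with sufficiently many factors, all the other obstacles disappear first.

## 1.2 Overview of the paper

Throughout, the runs are independent and uniform. Chapter 2 reviews earlier work and locates the time at which the last empty cell is filled. Chapter 3 studies functions in small hierarchical models that are rarely nonzero. Theorem 1 covers them efficiently by subspaces of small dimension.

The main result is Theorem 2 in Chapter 4. For an integer $t\ge1$ and $k=q^t$, put

$$\kappa=\begin{cases}\min\{q,\ (1-1/q)^{-t}\}&\text{if $q$ is a prime power,}\\ (1-1/q)^{-t}&\text{otherwise.}\end{cases}\tag{1.2.1}$$

Thus $\kappa\le q$ for prime powers, and $\kappa\le4$ whenever $q\ge t$. For every $p$, with high probability, $Ckt(\log p+\kappa\log k)$ runs make all hierarchical models with at most $k$ parameters estimable. If $p\ge k^{C\kappa}$, then with probability at least $1-p^{-1/300}$ this happens precisely when the last empty cell is filled.

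Chapter 5 treats noisy responses. For arbitrary $q$ and $k\ge q$, Theorem 3 gives a uniform lower eigenvalue bound from $Ck\log_qk\,(\log p+\log^2k)$ runs. Corollary 2 turns it into a risk bound. Chapter 6 states what remains open.

## 1.3 Basic concepts and definitions

We assume $p,q\ge2$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

### 1.3.1 Hierarchical models

Let $\mu$ be the uniform distribution on $\mathcal X=\{0,\dots,q-1\}^p$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $E_j$ denote averaging over factor $j$. Every $f:\mathcal X\to\mathbb R$ has the orthogonal ANOVA decomposition

$$f=\sum_{S\subseteq\{1,\dots,p\}}f_S,\qquad f_S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j\,f .$$

A *hierarchical model* $\Delta$ is a nonempty family of sets of factors, called *terms*, that is closed under taking subsets. Its linear space $V_\Delta=\{f:f_S=0\text{ for }S\notin\Delta\}$ has dimension

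$$k(\Delta)=\sum_{S\in\Delta}(q-1)^{|S|}.$$

Every term satisfies $q^{|S|}\le k(\Delta)$.

We write $\Delta(f)$ for the smallest hierarchical model containing $f$. We put $k(f)=k(\Delta(f))$ and $\mu(f)=\mu\{f\ne0\}$, and let $v(f)$ be the number of factors occurring in $\Delta(f)$. None of these depends on the coding of the factors, and $v(f)<k(f)$.

### 1.3.2 Characters

Identify the levels with $\mathbb Z_q$, and let $\chi_\xi(x)=\exp(2\pi i\,\xi\cdot x/q)$. If $q$ is a prime power, we may instead use the field $\mathbb F_q$ and $\chi_\xi(x)=\psi(\xi\cdot x)$, where $\psi$ is a nontrivial additive character.

In both cases the $\chi_\xi$ with $\operatorname{supp}\xi\in\Delta$ form an orthonormal basis of the complexification of $V_\Delta$. We write $f=\sum\hat f(\xi)\chi_\xi$. By the Cauchy–Schwarz inequality,

$$\|f\|_\infty\le\sum_\xi|\hat f(\xi)|\le\sqrt{k(\Delta)}\,\|f\|\qquad(f\in V_\Delta).\tag{1.3.1}$$

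### 1.3.3 Designs

A design $x_1,\dots,x_n\in\mathcal X$ is *$k$-estimating* if no nonzero $f$ with $k(f)\le k$ vanishes at every run. Equivalently, every hierarchical model $\Delta$ with $k(\Delta)\le k$ has a model matrix of rank $k(\Delta)$.

A *cell of order $t$* is a subset of $\mathcal X$ obtained by fixing the levels of $t$ factors. A design that meets all such cells is a *covering array of strength $t$*.

Let $x_1,x_2,\dots$ be independent with distribution $\mu$, and let $k=q^t$ with $1\le t\le p$. Let $\tau_{\rm est}$ be the first $n$ at which the design is $k$-estimating. Let $\tau_{\rm cov}$ be the first $n$ at which it is a covering array of strength $t$.

# Chapter 2. Empty Cells and Estimability

## 2.1 Introduction

Three examples show how the two properties are related. We then review the literature and determine $\tau_{\rm cov}$.

## 2.2 Examples

**Example 1.** The indicator of a cell of order $t$ has $k(f)=q^t$. Hence $\tau_{\rm est}\ge\tau_{\rm cov}$ always.

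**Example 2.** Take four three-level factors, and let $f$ be the number of factors at level $0$, minus $2$. This function is additive, with $k(f)=9$. Its zero set is a covering array of strength $2$ that is not $9$-estimating. So the two properties differ for general designs.

**Example 3.** For $q=2$, multiply the differences of $h$ disjoint pairs of factors. The product has $k(f)=3^h$ and $\mu(f)=2^{-h}$, and it has $2^h$ maximal terms. A function that is rarely nonzero therefore need not resemble the indicator of a cell.

## 2.3 Existing approaches

Estimability of many models at once is the aim of search designs [20] and model-robust designs [14]. It underlies the analysis of complex aliasing by Hamada and Wu [9]. In algebraic statistics, the hierarchical models that a design identifies form its fan [16]. The covering property is known in design theory as projectivity [4]. Its combinatorics goes back to Kleitman and Spencer [13], and random covering arrays are studied in [8]. Error bounds for hierarchical penalties, such as those of She, Wang and Jiang [19], concern pair interactions and assume an eigenvalue condition.

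The closest quantitative results come from compressed sensing. For $N$ bounded orthonormal functions, $Ck\log^2k\log N$ random points give the restricted isometry property of order $k$ [10, 5]. See [7] for index sets closed under taking subsets. In our setting $\log N$ has order $\log k\log p$ for fixed $q$ and large $p$, so these results give

$$n\ge Ck\log^3k\log p.\tag{2.3.1}$$

They are two-sided and use hierarchy only to limit the list of candidate terms.

For unrestricted supports in the Walsh system, order $k\log k\log(N/k)$ points are necessary over a wide range of $k$ [3]. Even an optimal theorem stated in terms of $k$ and $N$ alone would thus give only $k\log^2k\log p$ here. The true order is smaller, so its proof has to use the structure of the models.

## 2.4 The last empty cell

Put $\lambda=-\log(1-1/k)$, so that $k-1\le1/\lambda\le k$. The next lemma is a standard moment calculation.

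**Lemma 1.** *For $k=q^t$ and every integer $n\ge0$,*

$$P(\tau_{\rm cov}>n)\le(qp)^te^{-\lambda n},\qquad P(\tau_{\rm cov}\le n)\le t^2e^{\lambda n/t}/p .$$

**Proof.** The first inequality is a union bound.

For the second, let $Y$ count the $t$-sets $F$ whose all-zero cell is empty. If $|F\cap F'|=m$, both cells are empty with probability $g(m)^n$, where $g(m)=1-2/k+q^m/k^2$. The function $\log g$ is convex, with $g(0)=e^{-2\lambda}$ and $g(t)=e^{-\lambda}$. Hence $g(m)^n\le e^{-2\lambda n}z^m$, where $z=e^{\lambda n/t}$. For fixed $F$ and uniformly random $F'$,

$$\frac{EY^2}{(EY)^2}\le Ez^{|F\cap F'|}=\sum_{J\subseteq F}(z-1)^{|J|}P(J\subseteq F')\le\Big(1+\frac{tz}p\Big)^t\le e^{t^2z/p}.$$

Therefore $P(Y=0)\le1-(EY)^2/EY^2\le t^2z/p$. □

# Chapter 3. Hierarchical Functions with Small Support

## 3.1 Introduction

A fixed $f$ vanishes on the design with probability $(1-\mu(f))^n$. If $\mu(f)=\alpha/k$ and $n$ is near $kt\log p$, this is at most about $p^{-\alpha t}$. We must show that such functions are correspondingly few, although the number of models grows exponentially in $k$. In this chapter $k=q^t$.

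## 3.2 The number of factors

For a factor $j$ occurring in $\Delta$, its *star* is the hierarchical model $\{S:S\cup\{j\}\in\Delta\}$. Let $s_j$ be the dimension of the star. The next argument resembles the bound of Nisan and Szegedy [18] on the number of relevant variables of a Boolean function.

**Lemma 2.** *Let $f\ne0$ and $\Delta=\Delta(f)$.*

*(i) Every maximal term $F$ satisfies $q^{|F|}\ge1/\mu(f)$.*

*(ii) $\sum_js_j\le k(f)\log_qk(f)$.*

*(iii) Every $s_j\ge1/\mu(f)$, and $v(f)\le\mu(f)\,k(f)\log_qk(f)$.*

**Proof.** (i) By maximality, $\prod_{j\in F}(I-E_j)f=f_F$. This is a nonzero function of the factors in $F$ alone. So, for every setting of the other factors, $f$ is nonzero at one or more of the $q^{|F|}$ settings of $F$.

(ii) Let $\xi$ be uniform on the $k(f)$ vectors whose support belongs to $\Delta$. Given the other coordinates, $\xi_j$ is uniform on $q$ values if $\operatorname{supp}\xi$ is in the star of $j$, and is zero otherwise. Its conditional entropy is therefore $s_j\log q/k(f)$. By the chain rule, these conditional entropies sum to at most the entropy of $\xi$, which is $\log k(f)$.

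(iii) Each star contains all subsets of a maximal term. Apply (i), and then (ii). □

The indicator of a cell attains equality in (iii). All other functions fall short by a fixed proportion.

**Lemma 3.** *Let $f\neq0$ and $k(f)\le k$. Suppose that $f$ is not a multiple of the indicator of a cell of order $t$. Then $\alpha=k\mu(f)$ satisfies*

$$\alpha\ge2,\qquad v(f)\le\tfrac{26}{27}\,\alpha t .$$

**Proof.** If $\Delta(f)$ has a term of size $t$, it consists of the subsets of that term. The support of $f$ then contains at least two cells of order $t$. So $\alpha\ge2$ and $v(f)=t\le\alpha t/2$.

Otherwise Lemma 2(i) gives $\alpha\ge q\ge2$. If $t=1$, then $f$ is constant. If $t=2$, then $f$ is additive and $v(f)\le q+1\le\frac34\alpha t$. So assume $t\ge3$.

Put $H=1/\mu(f)$. Call a factor $j$ *tight* if $s_j<\frac98H$, and let $m$ be the number of tight factors. Lemma 2 gives $mH+\frac98H(v(f)-m)\le kt$, that is,

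$$v(f)\le\tfrac89\alpha t+\tfrac19m.\tag{3.2.1}$$

If $j$ lies in two maximal terms $F,F'$, then

$$s_j\ge q^{|F|}+q^{|F'|}-q^{|F\cap F'|}\ge\tfrac32H.$$

Thus a tight $j$ lies in exactly one maximal term $F_j$, and $H\le q^{|F_j|}<\frac98H$. In particular, all the $F_j$ have the same size $h$.

The function $(I-E_j)f$ is nonzero and depends only on the factors in $F_j$. Choose a cell $A_j$ of the factors $F_j\setminus\{j\}$ on which it does not vanish identically. On every line in direction $j$ inside $A_j$, the function $f$ is nonconstant. Hence

$$\mu(A_j\cap\{f\ne0\})\ge q^{-h}>\tfrac89\mu(f).$$

For tight $i,j,l$, it follows that $\mu(A_i\cap A_j\cap A_l)>\frac23\mu(f)>q^{-h-1}$. The three cells together therefore fix at most $h$ factors.

Suppose that two distinct tight factors $i,j$ share a maximal term $F$. Then $A_i$ and $A_j$ together fix all of $F$, so $F_l\setminus\{l\}\subseteq F$ for every tight $l$. This set has $h-1$ elements, so it contains $i$ or $j$. By uniqueness, $F_l=F$. Thus $m\le h\le t$.

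Suppose instead that no term contains two tight factors. The terms containing a given tight factor carry $(q-1)q^{h-1}\ge H/2$ parameters. Thus $m\le2k/H=2\alpha$.

In both cases $m\le\frac23\alpha t$, and (3.2.1) gives the claim. □

## 3.3 A short list of terms

Example 3 shows that the number of maximal terms can be much larger than $k(f)\mu(f)$. The following lemma is the substitute for such a bound.

**Lemma 4.** *For $f\ne0$, there is a list of at most $2k(f)\mu(f)$ terms such that every term of $\Delta(f)$ is contained in the union of two members of the list.*

**Proof.** Draw $z$ from $\mu$, and put $J_0=\{j:z_j\ne0\}$ and $J_1=\{j:z_j\neq1\}$. For $b=0,1$, list the terms that are maximal among the terms contained in $J_b$. Every term $S$ equals $(S\cap J_0)\cup(S\cap J_1)$, so the list has the covering property.

For a term $T$, let $u(T)$ be the number of $j\notin T$ with $T\cup\{j\}\in\Delta(f)$. The probability that $T$ is listed for a given $b$ is

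$$(1-1/q)^{|T|}q^{-u(T)}=(q-1)^{|T|}q^{-|T|-u(T)}.$$

A maximal term $F\supseteq T$ has $|F|\le|T|+u(T)$. By Lemma 2(i), the probability is at most $(q-1)^{|T|}\mu(f)$. Summing over $T$ and $b$ bounds the expected length of the list by $2k(f)\mu(f)$. □

## 3.4 Covering by subspaces

The proof below uses two known devices. One is the recovery of a spectrum by random aliasing and a majority vote [6, 1]. The other is Karger's random contraction [11]. The regular fractions that appear in it are auxiliary and are independent of the design.

**Theorem 1.** *Let $k=q^t$, and let $\kappa$ be given by (1.2.1). Fix integers $1\le a\le k$ and $0\le v\le\min(p,k-1)$. There is a random linear space $W$ of complex functions on $\mathcal X$, of dimension at most $C\kappa at$, such that*

$$P(f\in W)\ge p^{-v}k^{-C\kappa at}$$

*for every nonzero $f$ with $k(f)\le k$, $v(f)=v$ and $\mu(f)\le a/k$.*

**Proof.** We build $W$ from uniformly random guesses, and bound the probability that they are all correct for a given $f$. If the guesses make a step impossible, we put $W=\{0\}$.

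First guess the $v$ factors of $f$. This succeeds with probability at least $p^{-v}$. These factors have at most $(v+1)^t\le k^t$ subsets of size at most $t$. We now give one construction for each value in (1.2.1).

*1. The case where $q$ is a prime power and $\kappa=q$.*

Guess a list of $2a$ such subsets, allowing repetitions. With probability at least $k^{-2at}$, it has the covering property of Lemma 4. Let $\mathcal D$ be the set of $\xi\in\mathbb F_q^p$ supported in the union of two members of the list. Then

$$\Gamma:=\{\xi:\hat f(\xi)\ne0\}\subseteq\mathcal D,\qquad|\Gamma|\le k,\qquad|\mathcal D|\le4a^2k^2\le k^6 .$$

Let $R=q^b$ be the least power of $q$ that is at least $16$, so $R<16q$. Put $B=Rk$ and $r=32t$. For $i\le r$, draw independent uniform $z_i\in\mathbb F_q^p$ and $L_i\in\mathbb F_q^{p\times(t+b)}$. Restrict $f$ to the corresponding regular fraction by setting $g_i(u)=f(z_i+L_iu)$ for $u\in\mathbb F_q^{t+b}$. The Fourier coefficients of $g_i$ are the alias sums

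$$\hat g_i(\eta)=\sum_{\xi:\,L_i^T\xi=\eta}\hat f(\xi)\chi_\xi(z_i).\tag{3.4.1}$$

Call $\xi$ *clear* in fraction $i$ if no $\xi'\in\Gamma\setminus\{\xi\}$ has $L_i^T\xi'=L_i^T\xi$. This fails with probability at most $k/B=1/R$, independently for different $i$. It fails in at least $r/2$ fractions with probability at most

$$2^rR^{-r/2}\le R^{-r/4}\le k^{-8}.$$

So, with probability at least $3/4$, every $\xi\in\mathcal D$ is clear in more than half of the fractions.

Each point $z_i+L_iu$ is uniform. Hence the set $Z=\{(i,u):g_i(u)\ne0\}$ has expected size at most $rRa$. With probability at least $3/4$, its size is at most $d=4rRa\le Cqat$. Both events hold with probability at least $1/2$, and we assume that they do.

Guess $Z$, among at most $(rB+1)^d$ possibilities. The $rB$ numbers $\hat g_i(\eta)$ are now known linear forms in the unknown vector $y=(g_i(u))_{(i,u)\in Z}$.

Next guess which of these forms vanish at $y$, choosing among the patterns that occur for some $y\in\mathbb C^Z$. A pattern is determined by the span of its vanishing forms, and this span has a basis of at most $d$ of them. So there are again at most $(rB+1)^d$ possibilities.

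The pattern determines $\Gamma$. Indeed, by (3.4.1), an element $\xi\in\mathcal D$ belongs to $\Gamma$ exactly when $\hat g_i(L_i^T\xi)\neq0$ for more than half of the indices $i$. Knowing $\Gamma$, we find for each $\xi\in\Gamma$ the first fraction $i$ in which it is clear. There

$$\hat f(\xi)=\overline{\chi_\xi(z_i)}\,\hat g_i(L_i^T\xi).$$

Thus $f$ is the image of $y$ under a linear map determined by the guesses and the fractions. Let $W$ be the range of this map. Its dimension is at most $d$, and

$$P(f\in W)\ge\tfrac12p^{-v}k^{-2at}(rB+1)^{-2d}.$$

Since $q,t\le k$, we have $rB+1\le k^C$, which gives the claim.

*2. The case $\kappa=(1-1/q)^{-t}$.*

By Lemma 2(i), every maximal term $F$ carries $(q-1)^{|F|}\ge q^{|F|}/\kappa\ge k/(\kappa a)$ parameters. So there are at most $\kappa a$ maximal terms, and we can guess $\Delta=\Delta(f)$ with probability at least $k^{-\kappa at}$.

For a subspace $U\subseteq V_\Delta$, let $\operatorname{supp}U$ be the set where some member of $U$ is nonzero. By (1.3.1), an orthonormal basis $(e_i)$ of $U$ satisfies $\sum_ie_i(x)^2\le k$ everywhere. Integration gives $\mu(\operatorname{supp}U)\ge\dim U/k$.

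Start with $U=V_\Delta$. While $m=\dim U>a$, draw $x$ uniformly from $\operatorname{supp}U$, and keep only the functions that vanish at $x$. The dimension drops by one, and $f$ is lost with probability at most $a/m$. So $f$ survives with probability at least

$$\prod_{m=a+1}^k(1-a/m)=\binom ka^{-1}\ge k^{-a}.$$

Let $W$ be the complexification of the final $U$. □

# Chapter 4. The Run Size for Estimability

## 4.1 Introduction

We first convert Theorem 1 into a probability bound, by the sample compression argument of Littlestone and Warmuth [15]. We then compare this bound with Lemma 1.

## 4.2 Functions with a given support size

**Lemma 5.** *Let $k=q^t$, $1\le\beta\le k$ and $v_0\ge0$. Consider the functions $f$ with*

$$k(f)\le k,\qquad\beta\le k\mu(f)\le2\beta,\qquad v(f)\le v_0.$$

*The probability that one of them vanishes at $x_1,\dots,x_n$ is at most*

$$p^{v_0}\,k^{C_1\kappa\beta t}\,(1-0.99\beta/k)^n,$$

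*where $C_1$ is an absolute constant.*

**Proof.** Put $\epsilon=\beta/k$. First fix a space $W$ of dimension at most $d$. For $I\subseteq\{1,\dots,n\}$, let $W_I$ consist of the members of $W$ that vanish at the runs indexed by $I$. Some $I$ with $|I|\le d$ satisfies $W_I=W_{\{1,\dots,n\}}$.

If this space contains an $f$ with $\mu(f)\ge\epsilon$, then all runs outside $I$ avoid $\operatorname{supp}W_I$. That set has measure at least $\epsilon$ and is determined by the runs in $I$. So the probability that $W$ contains such an $f$ vanishing on the design is at most

$$\sum_{j\le d}\binom nj(1-\epsilon)^{n-j}\le\Big(\frac{100}\epsilon\Big)^d\sum_j\binom nj\Big(\frac\epsilon{100}\Big)^j(1-\epsilon)^{n-j}\le(100k)^d(1-0.99\epsilon)^n.\tag{4.2.1}$$

Now fix $v\le v_0$. Let $\mathcal B_v$ be the event of the lemma, restricted to $v(f)=v$. Draw $W$ from Theorem 1 with $a=\min(k,\lceil2\beta\rceil)$, independently of the design. For each design in $\mathcal B_v$, choose one offending $f$. It belongs to $W$ with probability at least $p^{-v}k^{-C\kappa at}$.

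Hence $p^{-v}k^{-C\kappa at}P(\mathcal B_v)$ is at most (4.2.1), with $d\le C\kappa at$. Finally, $a\le3\beta$, and $v$ takes at most $k$ values. □

## 4.3 The main theorem

**Theorem 2.** *Let $k=q^t$ with an integer $1\le t\le p$, and let $\kappa$ be given by (1.2.1). For independent uniform runs, the following hold with an absolute constant $C$.*

*(i) If $n\ge Ckt(\log p+\kappa\log k)$, then $P(\tau_{\rm est}>n)\le e^{-n/(2k)}$.*

*(ii) If $p\ge k^{C\kappa}$, then*

$$P(\tau_{\rm est}=\tau_{\rm cov})\ge1-p^{-1/300}.$$

**Proof.** (i) By Lemma 2, every nonzero $f$ with $k(f)\le k$ has $k\mu(f)\ge1$ and $v(f)\le tk\mu(f)$. Apply Lemma 5 with $\beta=1,2,4,\dots$ and $v_0=2\beta t$. For $C$ large, each bound is at most $e^{-0.9\beta n/k}$. Their sum is at most $e^{-n/(2k)}$.

(ii) Put $n_0=\lceil0.995\,t\log p/\lambda\rceil$. Consider the functions covered by Lemma 3. Each of them satisfies $\beta\le k\mu(f)<1.01\beta$ for some $\beta=2(1.01)^i\le k$ with $i\ge0$. It then has

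$$v(f)\le\tfrac{26}{27}(1.01)\beta t\le0.973\,\beta t .$$

Since $0.99\beta\ge1$, Bernoulli's inequality gives

$$(1-0.99\beta/k)^{n_0}\le e^{-0.99\beta\lambda n_0}\le p^{-0.985\beta t}.$$

For $C$ large, the bound of Lemma 5 is therefore at most

$$p^{-0.012\beta t}k^{C_1\kappa\beta t}\le p^{-0.01\beta t}\le p^{-1/50}.$$

There are at most $k^8$ values of $\beta$. So, outside an event of probability $k^8p^{-1/50}$, the only nonzero functions with $k(f)\le k$ that vanish at the first $n_0$ runs are multiples of indicators of cells of order $t$.

By Lemma 1, $P(\tau_{\rm cov}<n_0)\le t^2p^{-1/200}$. If neither exceptional event occurs, the design at time $\tau_{\rm cov}$ contains the first $n_0$ runs and meets every cell of order $t$. It is therefore $k$-estimating. The two exceptional probabilities sum to at most $p^{-1/300}$ for $C$ large. Example 1 gives the reverse inequality. □

**Corollary 1.** *Fix a prime power $q$. Let $p\to\infty$, with $k=q^t$ allowed to depend on $p$.*

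*(i) If $p\ge k^{Cq}$, then $\lambda\tau_{\rm est}/(t\log p)\to1$ in probability. If also $k\to\infty$, then*

$$\tau_{\rm est}=(1+o_P(1))\,k\log_qk\,\log p .$$

*(ii) If $p\ge k^\epsilon$ for a fixed $\epsilon>0$, then $\tau_{\rm est}$ has order $k\log k\log p$ with probability tending to one. The implied constants depend on $q$ and $\epsilon$.*

**Proof.** In both cases $t=O(\log p)$, so Lemma 1 gives $\lambda\tau_{\rm cov}/(t\log p)\to1$ in probability. Now apply Theorem 2 with $\kappa\le q$. □

# Chapter 5. Noisy Responses

## 5.1 Introduction

With noise, full rank is not enough, and the smallest eigenvalue must be controlled. In this chapter $q$ is arbitrary, $k\ge q$ is any integer, and $t=\log_qk$ need not be an integer.

We separate two tasks. The first is to locate the runs at which $f$ is large, which needs only the factors with large stars. The second is to approximate $f$ at runs that have already been located. The first task is expensive but involves few factors, so its cost is not multiplied by $\log p$.

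## 5.2 Large values and large stars

Let $\|f\|=1$ and $k(f)\le k$. Order the factors of $f$ by decreasing $s_j$. Let $M_i$ be the conditional expectation of $f$ given the first $i$ of them, and put $M^*=\max_i|M_i|$. Doob's inequality gives $\|M^*\|^2\le4$.

A *scale* is a number $w\in\{1,2,4,\dots\}$. Let $f^{(w)}$ be the conditional expectation of $f$ given the factors with $s_j\ge w$. It is one of the $M_i$. Let $w^*(x)$ be the largest scale $w\ge2$ with $|f^{(w)}(x)|>2\sqrt w$, or $1$ if there is none. By (1.3.1), $w^*\le k$.

**Lemma 6.** $\displaystyle\int\min(f^2,144w^*)\,d\mu\ge0.99$.

**Proof.** The martingale increment belonging to factor $j$ lies in the linear space of the star of $j$. By (1.3.1), its squared supremum norm is at most $s_j$ times its squared $L^2$ norm. Hence the squared supremum norms of the increments after $f^{(2w)}$ sum to at most $2w$.

If $f^2>144w^*$, there is a scale $w\ge w^*$ with

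$$144w<f^2\le288w,\qquad|f^{(2w)}|\le2\sqrt{2w}.\tag{5.2.1}$$

Starting from $f^{(2w)}$, stop the martingale when its absolute value first exceeds $2\sqrt{2w}$. On the event (5.2.1), it stops at an absolute value of at most $3\sqrt{2w}$. It must then move by more than $7\sqrt w$.

Apply the Azuma–Hoeffding inequality conditionally at the stopping time. It shows that (5.2.1) has probability at most $2e^{-49/4}\,\mu\{M^{*2}>8w\}$. The scales below $M^{*2}/8$ sum to at most $M^{*2}/4$. Therefore

$$\int_{f^2>144w^*}f^2\,d\mu\le576\,e^{-49/4}\sum_ww\,\mu\{M^{*2}>8w\}\le576\,e^{-49/4}<0.01 .\qquad\square$$

## 5.3 Describing values by signs

We use the exponentiated gradient method [12], which Zhang [21] applied to covering numbers. Sharing one entropy budget among all scales is an idea we recall from recent work on subsampled Fourier and Hadamard matrices, and we claim no credit for it. We believe that work is due to Burstein, Iosevich and Krause, but have not been able to check the reference.

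Fix a probability vector $\pi^*\in\mathbb R^N$. A *learner* holds a probability vector $\pi$, which is initially uniform. A *query* consists of a vector $\phi\in[-1,1]^N$ and a tolerance $\delta>0$. Its true value is $\sqrt{2k}\langle\pi^*,\phi\rangle$, and the prediction is $\sqrt{2k}\langle\pi,\phi\rangle$.

While these differ by more than $\delta$, the learner receives the sign $\varsigma$ of the true value minus the prediction. It multiplies each $\pi_l$ by $\exp(\varsigma\delta\phi_l/\sqrt{2k})$ and renormalizes. Once they differ by at most $\delta$, it receives the symbol "accept".

**Lemma 7.** *For every sequence of queries, the sum of $\delta^2$ over all updates is at most $4k\log N$.*

**Proof.** Put $\eta=\delta/\sqrt{2k}$. By Hoeffding's lemma, an update changes the Kullback–Leibler divergence $D(\pi^*\|\pi)$ by

$$-\eta\varsigma\langle\pi^*,\phi\rangle+\log\sum_l\pi_le^{\eta\varsigma\phi_l}\le-\eta\varsigma\langle\pi^*-\pi,\phi\rangle+\frac{\eta^2}2\le-\frac{\delta^2}{4k}.$$

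The divergence is nonnegative and is initially at most $\log N$. □

## 5.4 The smallest eigenvalue

**Theorem 3.** *Let $q\ge2$, $k\ge q$ and*

$$n\ge Ck\log_qk\,(\log p+\log^2k).\tag{5.4.1}$$

*With probability at least $1-e^{-cn/k}$, a design of $n$ independent uniform runs satisfies*

$$\frac1n\sum_{i=1}^nf(x_i)^2\ge\frac14\|f\|^2\qquad\text{for all $f$ with }k(f)\le k.\tag{5.4.2}$$

**Proof.** Put $\theta=10^{-6}$.

*Step 1. A second sample.* Draw $n$ pairs of independent uniform points. In each pair, a fair coin chooses the design point, and the other point is a *ghost*. Write $R(g)$ and $G(g)$ for the sums of $g$ over the design points and the ghosts, respectively.

Suppose that (5.4.2) fails. Choose, using the design alone, a function $f$ with $k(f)\le k$, $\|f\|=1$ and $R(f^2)<n/4$. By (1.3.1), $\int f^4d\mu\le k$. Lemma 6, with the inequalities of Chebyshev and Markov, shows that with conditional probability at least $1/2$,

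$$R(f^2)<n/4,\qquad G(\min(f^2,144w^*))\ge0.9n,\qquad G(M^{*2})\le16n.\tag{5.4.3}$$

It suffices to bound the probability that some $f$ with $k(f)\le k$ and $\|f\|=1$ satisfies (5.4.3). From now on the $2n$ points are fixed, and only the coins are random.

*Step 2. A description of $f$.* By (1.3.1), $f/\sqrt{2k}$ is a convex combination of the features $\pm\operatorname{Re}\chi_\xi$ and $\pm\operatorname{Im}\chi_\xi$ with $\operatorname{supp}\xi\in\Delta(f)$. The zero feature $\operatorname{Im}\chi_0$ takes any unused weight. We use two learners whose target $\pi^*$ is this combination.

The first learner indexes factors by their positions in the order of Section 5.2. There are at most $k$ positions, so it needs $N_1\le4(qk)^t$ features. The second indexes factors by their names, and needs $N_2\le4(qp)^t$ features.

Pass through the scales $w\le k$ in decreasing order, without resetting the learners. At scale $w$, do the following.

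1. List, in order, the names of the factors with $w\le s_j<2w$, followed by a stop symbol.
2. If $w\ge2$, query the first learner at every point not yet assigned to a scale, with tolerance $\sqrt w/2$. Features involving a position not yet listed are set to zero, so the true value is $f^{(w)}$. Assign a point to $A_w$ if its accepted prediction exceeds $\frac32\sqrt w$ in absolute value. If $w=1$, assign all remaining points to $A_1$.
3. Query the second learner at the points of $A_w$, with tolerance $10^{-4}\sqrt w$. The true value is $f$. Denote the accepted prediction by $\tilde f$.

Points are queried in a fixed order that does not depend on the coins. Put $\omega=\sum_ww1_{A_w}$ and $g_w=\min(\tilde f^2,144w)1_{A_w}$. On the $2n$ points, the construction gives

$$w^*\le\omega\le1+M^{*2},\qquad\Big|\sum_wg_w-\min(f^2,144\omega)\Big|\le0.0024\,\omega.\tag{5.4.4}$$

The symbols from items 1 and 2, down to scale $w$, determine $A_w$. Together with those from item 3, they determine $g_w$.

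*Step 3. The length of the description.* Assign probabilities to the symbols as follows.

- Each symbol in item 1 has probability $1/(p+1)$.
- In item 2, "accept" has probability $e^{-\theta/k}$. The two signs share the remainder equally, so each has probability at least $\theta/(4k)$.
- In item 3, "accept" has probability $e^{-\theta}$, and each sign likewise has probability at least $\theta/4$.

Let $\ell_w$ be minus the logarithm of the probability of the symbols from items 1 and 2, down to scale $w$. Define $\ell'_w$ in the same way for item 3. For each $w$, the numbers $e^{-\ell_w}$ sum to at most one over the possible descriptions. So do the numbers $e^{-\ell_w-\ell'_w}$.

A symbol written at scale $w$ enters $\sum_{w'}w'\ell_{w'}$ with total weight less than $2w$. Lemma 2(ii) bounds the contribution of item 1. Lemma 7 shows that the sum of $w$ over the updates of the first learner is at most $16k\log N_1$. Since the scales sum to at most $2k$,

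$$\sum_ww\ell_w\le2\Big[3kt\log(p+1)+4\theta n+16k\log N_1\log\frac{4k}\theta\Big]\le9\theta n.\tag{5.4.5}$$

The last inequality follows from (5.4.1) and $\log N_1\le Ct\log k$. In the same way,

$$\sum_ww\ell_w'\le2\theta\sum_ww|A_w|+8\cdot10^8k\log N_2\log\frac4\theta\le2\theta\big(R(\omega)+G(\omega)\big)+\theta n.\tag{5.4.6}$$

*Step 4. The coins.* Let $g$ be a fixed function on the $2n$ points with values in $[0,b]$. The sum $G(g)+R(g)$ does not depend on the coins. Hoeffding's lemma gives

$$E\,e^{\gamma(G(g)-R(g))}\le e^{\gamma^2b(G(g)+R(g))/2}.$$

Take $\gamma=2/(3b)$. Except with probability $2e^{-y}$, we get

$$G(g)\le2R(g)+\tfrac94by,\qquad R(g)\le2G(g)+\tfrac94by.\tag{5.4.7}$$

Put $u=\theta n/k$ and $b=144w$. Apply (5.4.7) to every possible $w1_{A_w}$ with $y=\ell_w+u$, and to every possible $g_w$ with $y=\ell_w+\ell'_w+u$. All these inequalities hold except with probability $4(1+\log_2k)e^{-u}$.

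*Step 5. A contradiction.* Suppose that they hold and that $f$ satisfies (5.4.3). By (5.4.4), $G(\omega)\le17n$. By (5.4.5), $\sum_ww(\ell_w+u)\le11\theta n$. Summing (5.4.7) over the scales gives

$$R(\omega)\le34n+324\cdot11\theta n\le35n .$$

Then (5.4.6) gives $\sum_ww(\ell_w+\ell'_w+u)\le116\theta n$. Applying (5.4.7) to the $g_w$ and using (5.4.4), we obtain

$$0.9n\le G(\min(f^2,144\omega))\le2R(f^2)+0.0024\,(17+70)\,n+324\cdot116\theta n<0.75n .$$

This is impossible. So (5.4.2) fails with probability at most $8(1+\log_2k)e^{-\theta n/k}$, which is at most $e^{-cn/k}$ by (5.4.1). □

**Corollary 2.** *Fix a design satisfying (5.4.2). Let $y_i=f^*(x_i)+\varepsilon_i$, where $k(f^*)\le k/2$ and the errors are independent $N(0,\sigma^2)$. Let $f^{\rm LS}$ minimize the residual sum of squares among all $f$ with $k(f)\le k/2$. Then*

$$E\|f^{\rm LS}-f^*\|^2\le\frac{C\sigma^2k}{n}\Big(1+\frac{\log p}q\Big).$$

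**Proof.** The difference $h=f^{\rm LS}-f^*$ has $k(h)\le k$. Let $\Pi_\Delta$ be the projection onto the column space of the model $\Delta$. Comparing residual sums of squares gives

$$\sum_ih(x_i)^2\le4\max_{k(\Delta)\le k}\|\Pi_\Delta\varepsilon\|_2^2 .$$

Such a model has at most $3k/q$ terms. They form a tree, in which the parent of a term is obtained by deleting its largest factor. A depth-first traversal encodes the tree by at most $6k/q$ symbols from an alphabet of size $p+1$. The chi-square tail bound and a union bound show that the expected maximum is at most $C\sigma^2k(1+q^{-1}\log p)$. Now apply (5.4.2) to $h$. □

# Chapter 6. Conclusion

## 6.1 What do the results say about factorial designs?

In the range of Theorem 2(ii), with high probability, a uniformly random design needs no run beyond the one that fills its last empty cell. At that moment every hierarchical model with at most $k$ parameters is estimable. One run earlier, one of them is not. From that moment on, noiseless responses also determine $f$ among all functions with $k(f)\le k/2$.

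For fixed $q$, the run size in (2.3.1) is reduced by a factor of order $\log^2k$, to the optimal order for random designs. This holds for estimability when $q$ is a prime power and $p\ge k^\epsilon$. It holds for the smallest eigenvalue when $\log p\ge\log^2k$.

## 6.2 Could a planned design do much better?

For $t\ge2$, fix the levels of $t-2$ factors in any covering array of strength $t$. The other $p-t+2$ columns must be pairwise distinct on the runs selected. Hence every $k$-estimating design has at least $q^{-2}k\log_q(p-t+2)$ runs.

Under the conditions of Corollary 1(ii), planning can therefore save at most a factor of order $\log k$. Any saving in order would also give covering arrays of smaller order than the probabilistic bound [13, 8].

## 6.3 What remains open?

The constants in the proofs are very large. The theorems describe how the run size scales, and they give no numerical guarantee for a data set of the size considered in [17]. They also require independent factors with equally likely levels.

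We do not know whether $\tau_{\rm est}=\tau_{\rm cov}$ with high probability for smaller $p$, or whether $\log^2k$ in (5.4.1) can be replaced by $\log k$. Theorem 3 is a lower bound only, and it concerns exactly sparse hierarchical models. The fit in Corollary 2 requires a search over models, and no efficient algorithm is claimed for it.
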